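\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for Global Output Feedback Stabilization of 1-D Reaction-Diffusion PDEs With Log-Squared Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies 1-D reaction-diffusion PDEs, with right Robin control and left Dirichlet measurement, whose semilinearity may cause finite-time blow-up. The semilinearity is known and satisfies a small sector condition near the origin only. At infinity it behaves like $\kappa z\log^2|z|$, in a sense that includes, with $\kappa=0$, every $o(|z|\log^{3/2}|z|)$ term and $z\log^\alpha|z|$ for $\alpha<2$. Let $\ell=\int_0^1p^{-1/2}$, where $p$ is the diffusivity. For $\kappa<\pi^2/\ell^2$, a finite-dimensional linear controller with a switching supervisor makes every trajectory decay exponentially in $H^1$ norm. The supervisor acts at most once and stores finitely many quantized samples. Their number and the overshoot factor depend on the size of the initial condition. For $\kappa>\pi^2/\ell^2$, the plant is still null controllable, but no locally bounded output feedback prevents blow-up for all initial conditions. The case of equality is left open.
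\end{abstract}

\section{Introduction}

Linear reaction-diffusion PDEs can be stabilized by finite-dimensional observer-based controllers~\cite{Sakawa,KF20,LP22}. Global results for semilinear plants are more restrictive. Lhachemi and Prieur~\cite{LP} obtained global exponential stabilization from one boundary measurement when the semilinearity is globally Lipschitz and lies in a narrow sector. Later works include input delays~\cite{KF22} or treat the residual modes more finely~\cite{SF}, still under a bound on the Lipschitz constant. Arbitrary Lipschitz constants are considered in~\cite{Liu}, with in-domain sensors whose number grows with that constant. None of these plants can blow up.

This paper extends the boundary control result~\cite[Thm.~2]{LP} to superlinear reactions and determines, within a class of logarithmic growths, how far such an extension can go. The sector condition is imposed only near $z=0$. There it is automatic if the semilinearity is uniformly differentiable with a continuous, time-independent derivative. At infinity, we allow a regular principal part $(\kappa+o(1))z\log^2|z|$ and any locally Lipschitz remainder of order $o(|z|\log^{3/2}|z|)$. With $p$ the diffusivity, we show that the threshold for global output feedback stabilization is
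\[
\kappa=\frac{\pi^2}{\ell^2},\qquad \ell=\int_0^1\frac{\mathrm dx}{\sqrt{p(x)}} .
\]
Below this value, the controller of~\cite{LP} keeps its decay rate for all initial conditions once a supervisor is added. Unlike that controller, the supervisor is hybrid, uses the semilinearity, and needs a memory that is bounded only on bounded sets of initial conditions. Above the threshold, every locally bounded output feedback fails, whatever its dimension. We treat neither the threshold itself nor the distributed actuator of~\cite[Thm.~1]{LP}.

Such nonlinearities have been studied in open loop, with a known initial state. Fern\'andez-Cara and Zuazua~\cite{FZ} proved null controllability for growth $o(|z|\log^{3/2}|z|)$. Le Balc'h~\cite{LB} reached $z\log^\alpha(2+|z|)$ with $\alpha<2$, and the exponent $\alpha=2$ is the subject of~\cite{Crit}. We use the idea of~\cite{LB} of splitting the nonlinearity along a Carleman weight. Our Proposition~\ref{prop:steer} is a boundary variant of these controllability results and is not claimed as a contribution. For positive solutions, regional blow-up at the exponent $2$ and the associated length $\pi$ go back to Lacey~\cite{Lacey} and Galaktionov and V\'azquez~\cite{GV}; see also~\cite{LBS}. For ODEs, unobserved blow-up was identified as an obstruction to output feedback in~\cite{MPD}, and local and global output feedbacks were united in~\cite{PT}. The main new tool here is Proposition~\ref{prop:obs}. It bounds the current state, of any sign, from the past input and output alone, and it holds for all $\kappa$ below the threshold.

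Section~\ref{sec:prelim} collects notation and parabolic estimates. The controller is built and analyzed in Section~\ref{sec:below}. Section~\ref{sec:above} proves the obstruction. An example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\section{Notation and properties of semilinear parabolic equations}\label{sec:prelim}

\subsection{Notation}

We write $a_+=\max(a,0)$ and $\log^+a=(\log a)_+$. The supremum norm is $\|\cdot\|_\infty$. For a compact time interval $I$, let $W(I)=H^1(I;L^2)\cap L^2(I;H^2)$, with norm $\|z\|_W=\sup_I\|z(t)\|_{H^1}+\|z_t\|_{L^2}+\|z_{xx}\|_{L^2}$. Solutions are understood to belong to $W(I)$ for every compact $I$ in their interval of existence. From $\|h\|_\infty^2\le C\|h\|_{L^2}\|h\|_{H^1}$ we get
\begin{equation}\label{eq:holder}
|z(t,0)-z(t',0)|\le C\|z\|_W|t-t'|^{1/4}.
\end{equation}
Positive constants $c,C$ may change from line to line. They never depend on the large parameter of a proof, and they are uniform over the family of nonlinearities under consideration.

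\subsection{Nonlinearities with logarithmic growth}

\begin{definition}\label{def:adm}
A \emph{profile with rate} $\kappa\in\R$ is a function $H\in\mathcal C^1(\R)$ that vanishes on $(-\infty,1]$ and satisfies $H'(s)/(2s)\to\kappa$ as $s\to+\infty$. A family $\mathcal F$ of measurable functions $F(t,x,z)$ is \emph{admissible} with profile $H$ if $F(t,x,0)=0$ and, uniformly in $(t,x)$ and $F\in\mathcal F$, the function $F$ is Lipschitz in $z$ on bounded sets and
\[
F(t,x,z)=zH(\log|z|)+o(|z|\log^{3/2}|z|)\quad\text{as }|z|\to\infty .
\]
\end{definition}

For example, $\kappa z\log^2(1+|z|)$ is admissible with rate $\kappa$. Globally Lipschitz functions vanishing at $z=0$, and all multiples of $z\log^\alpha(2+|z|)$ with $\alpha<2$, are admissible with rate $0$. We often abbreviate $F(t,x,z)$ to $F(z)$. There are a constant $C_H$ and a nondecreasing function $\omega(s)=o(s^{3/2})$ such that
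\begin{equation}\label{eq:growth}
|H'(s)|\le C_Hs_+,\qquad |H(s)|\le C_Hs_+^2,\qquad |F(z)-zH(\log|z|)|\le\omega(\log^+|z|)|z| .
\end{equation}

\begin{lemma}\label{lem:shift}
Let $\mathcal F$ be admissible and $K\ge1$. Let $F$ range over $\mathcal F$, $t_0$ over $\R_+$, and $m,\zeta,a$ over the measurable functions of $(t,x)$ with $1/K\le m\le K$ and $|\zeta|,|a|\le K$. Then the functions
\[
m\{F(t+t_0,x,\zeta+z/m)-F(t+t_0,x,\zeta)\}+az
\]
form an admissible family with the same profile.
\end{lemma}

\begin{pf}
As $|z|\to\infty$ we have $\log|\zeta+z/m|=\log|z|+O(1)$. Hence $H(\log|\zeta+z/m|)=H(\log|z|)+O(\log|z|)$, and the additional terms are $O(|z|\log|z|)$. The other properties are immediate.
\end{pf}

In particular, the constants below do not depend on the initial time. The next lemma is a form of the splitting used in~\cite{LB}.

\begin{lemma}\label{lem:split}
Let $S\ge1$, $\phi\le S$, and $|z|\le e^{\phi_+}$. With $\omega_1(S)=\omega(S)+2C_HS\log S=o(S^{3/2})$, we have
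\[
|F(z)-H(\phi)z|\le\omega_1(S)|z|+C_HS^{-1}e^{\phi}.
\]
\end{lemma}

\begin{pf}
If $\phi\le0$, then $H(\phi)=H(\log|z|)=0$ and (\ref{eq:growth}) applies. Otherwise $w=e^{-\phi}|z|\le1$, and $|H(\phi)-H(\log|z|)||z|\le C_HSe^\phi w\log(1/w)$. Finally, $w\log(1/w)=2w\log S+w\log(S^{-2}/w)\le2w\log S+S^{-2}$.
\end{pf}

\subsection{Parabolic estimates}

Let $\ell>0$, $\beta\in\mathcal C^1([0,\ell])$, and $\mathcal L=\partial_t-\partial_x^2-\beta\partial_x$. Let $\mathcal Bz$ be either $z(t,\ell)$ or $z_x(t,\ell)$. For $F$ in an admissible family, consider on $(0,\ell)$ the system
\begin{equation}\label{eq:normal}
\mathcal Lz=F(t,x,z),\qquad z_x(t,0)=0,\qquad\mathcal Bz=u(t),\qquad y(t)=z(t,0).
\end{equation}
An initial condition in $H^1$ is compatible if $z(0,\ell)=u(0)$ in the Dirichlet case; nothing is required in the Neumann case. We use the following standard facts, see e.g.~\cite{LSU,QS}.

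(P1) Let $\mathcal Le=ae+g$, $e_x(t,0)=0$, and $\mathcal Be=v$ on an interval $I$ of length at most $T$, with $|a|\le L$. Then
\[
\|e\|_W\le C(L,T)\big(\|e(\min I)\|_{H^1}+\|g\|_{L^2}+\|v\|_{W^{1,\infty}}\big).
\]

(P2) Let $u$ be Lipschitz, or be the output of a strictly proper finite-dimensional linear system driven by $y$. Compatible data then give a unique maximal solution of (\ref{eq:normal}). Bounded sets of data give a common existence time and a common bound in $W$ up to that time. If the maximal time is finite, $z$ is unbounded. For a given input, the comparison principle holds.

(P3) Let $Q=(t-\rho^2,t]\times(x-\rho,x+\rho)$ with $\rho\le1$. For a merely bounded $\beta$, interior regularity and scaling give
\[
|z(t,x)|\le C\rho^{-3/2}\big(\|z\|_{L^2(Q)}+\rho^2\|\mathcal Lz\|_{L^2(Q)}\big),\qquad
\rho|z_x(t,x)|\le C\big(\|z\|_{L^\infty(Q)}+\rho^2\|\mathcal Lz\|_{L^\infty(Q)}\big).
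\]
Moreover, $z_x$ is continuous where $\mathcal Lz$ is bounded. These statements apply up to $x=0$ by even reflection. If $u=0$, they apply up to $x=\ell$ by odd or even reflection. The reflected nonlinearity still satisfies (\ref{eq:growth}).

A bounded input can be removed by subtracting a bounded solution.

\begin{lemma}\label{lem:input}
For every $Y>0$ there is $K_Y\ge1$ with the following property. If $z$ solves (\ref{eq:normal}) on $[0,T]$, with $T\le1/K_Y$ and $|u|\le Y$, then there is a solution $\underline z$ on $[0,T]$, with the same $F$ and $u$, such that $|\underline z|\le K_Y(t+x^2)$. If $z(0,\ell)=0$, then $\underline z(0)=0$.
\end{lemma}

\begin{pf}
Take $\underline z(0,x)=u(0)x^2/\ell^2$ in the Dirichlet case and $\underline z(0)=0$ otherwise. Local existence follows from (P2), applied to $\underline z-z$ with zero input. Let $k=Y\max(\ell^{-1},\ell^{-2})$ and $K_Y=1+2k(1+\ell\|\beta\|_\infty)+\sup\{|F(z)|:|z|\le k\ell^2+1\}$. Then $\pm(K_Yt+kx^2)$ are a supersolution and a subsolution for $t\le1/K_Y$.
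\end{pf}

Finally, we need a Carleman estimate of the type of~\cite{FI}, with a large potential in the principal part. For a smooth $\phi$ and $V\in\mathcal C^1$, set
\begin{equation}\label{eq:RD}
R=\phi_x^2+V-\phi_t,\qquad D=R_t-2\phi_xR_x-4\phi_{xx}R .
\end{equation}

\begin{lemma}\label{lem:carleman}
For every $K\ge1$ there are $s_0,C>0$ with the following property. Assume that, on a rectangle and for a continuous $s=s(t)\ge s_0$,
\[
|\phi_x|+|\phi_{xx}|+|\phi_{xxx}|\le Ks,\qquad|\phi_{xt}|+|R|\le Ks^2,\qquad D\ge s^3/K .
\]
Let $q\in W$ vanish near the sides of the rectangle, except possibly a left side on $\{x=0\}$, where $q_x=hq$ for a constant $|h|\le K$. If $|q_t-q_{xx}-Vq|\le|G|+K(|q|+|q_x|)$, then $w=e^{-\phi}q$ satisfies
\[
\frac1C\iint s^3w^2\le\iint e^{-2\phi}G^2+\int_{\{x=0\}}\big\{2\phi_x(\phi_x^2+R)+Cs^2\big\}w^2\,\mathrm dt .
\]
\end{lemma}

\begin{pf}
Let $\nu=s/(4K^2)$, $\mu=\phi_{xx}+\nu$, $P_1=-w_{xx}-Rw$, and $P_2=w_t-2\phi_xw_x+\mu w$. Then $P_1+P_2=e^{-\phi}(q_t-q_{xx}-Vq)+(\mu+\phi_{xx})w$, so that
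\[
2P_1P_2\le\tfrac12(P_1+P_2)^2\le e^{-2\phi}G^2+C(s^2w^2+w_x^2).
\]
On the other hand, with $B=2w_xw_t-2\phi_xw_x^2+2\mu ww_x-2R\phi_xw^2$,
\[
2P_1P_2=2\nu w_x^2+(D-2\nu R)w^2+2\phi_{xxx}ww_x+(w_x^2-Rw^2)_t-B_x .
\]
We integrate this identity, which is justified by mollifying $q$ in time. On $x=0$ we have $w_x=(h-\phi_x)w$. An integration by parts in time gives
\[
\int_{\{x=0\}}B=\int_{\{x=0\}}\big\{\phi_{xt}-2\phi_x(h-\phi_x)^2+2\mu(h-\phi_x)-2R\phi_x\big\}w^2 ,
\]
and the bracket equals $-2\phi_x(\phi_x^2+R)+O(s^2)$. Since $D-2\nu R\ge s^3/(2K)$, all interior terms of order $s^2w^2+w_x^2$ are absorbed when $s_0$ is large.
\end{pf}

\section{Stabilization below the threshold}\label{sec:below}

\subsection{Problem setting and reduction to normal form}\label{subsec:setting}

The plant is
\begin{subequations}\label{eq:plant}
\begin{align}
&z_t=(p(x)z_x)_x-\tilde q_0(x)z+f(t,x,z),\qquad x\in(0,1),\\
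&\cos(\theta_1)z(t,0)-\sin(\theta_1)z_x(t,0)=0,\\
&\cos(\theta_2)z(t,1)+\sin(\theta_2)z_x(t,1)=u(t),\\
&y(t)=z(t,0),\qquad z(0,\cdot)=z_0,
\end{align}
\end{subequations}
where $\theta_1\in(0,\pi/2]$, $\theta_2\in[0,\pi/2]$, $p\in\mathcal C^2([0,1])$ is positive, and $\tilde q_0\in\mathcal C^0([0,1])$. The function $f$ is admissible with rate $\kappa$.

In the variable $X=\int_0^xp^{-1/2}\in[0,\ell]$, we have $(pz_x)_x=z_{XX}+\frac{p'}{2\sqrt p}z_X$. The left boundary condition becomes $z_X=h_0z$. The right one becomes $z=u$ if $\theta_2=0$, and $z_X+h_1z=c_1u$ with $c_1>0$ otherwise. We multiply $z$ by $e^{Q(X)}$, where $Q$ is a polynomial with $Q(0)=0$, $Q'(0)=-h_0$ and, if $\theta_2>0$, $Q'(\ell)=h_1$. This yields (\ref{eq:normal}), with the same output, a constant multiple of the input, and an equivalent $H^1$ norm. By Lemma~\ref{lem:shift}, the new nonlinearity is admissible with the same profile. We use the two forms interchangeably.

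Near the origin we rely on the following result~\cite[Thm.~2]{LP}. Given $\delta>0$ and $\tilde q_f\in\mathcal C^0([0,1])$, there are $k_f>0$, $M_0\ge1$, and a linear controller
\begin{equation}\label{eq:linear}
\dot\xi=A_c\xi+B_cy,\qquad u=K_c\xi,\qquad\xi\in\R^N,
\end{equation}
such that, for any globally Lipschitz $f$ with $|f(t,x,z)-\tilde q_f(x)z|\le k_f|z|$ for all $(t,x,z)$,
\begin{equation}\label{eq:local}
\mathcal N(t)\le M_0e^{-\delta(t-t')}\mathcal N(t')\quad(t\ge t'),\qquad\text{where }\ \mathcal N(t)=\|z(t)\|_{H^1}+\|\xi(t)\| .
\end{equation}
Any $N$ and $k_f$ satisfying the matrix inequalities of~\cite{LP} can be used. The result is stated there for $H^2$ data and $t'=0$. Its Lyapunov functional is time-independent, equivalent to $\mathcal N^2$, and absolutely continuous along solutions in $W$, so the same computation gives (\ref{eq:local}).

We assume only that, for some $r>0$ and all $(t,x)$,
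\begin{equation}\label{eq:sector}
|f(t,x,z)-\tilde q_f(x)z|\le k_f|z|\qquad\text{for }|z|\le r .
\end{equation}
Saturating the argument of $f-\tilde q_fz$ at $\pm r$ produces a nonlinearity in the global sector. Hence there is $r_0>0$ such that the loop (\ref{eq:plant}), (\ref{eq:linear}) satisfies (\ref{eq:local}) whenever $\mathcal N(t')\le r_0$.

\subsection{Estimation of the state from the output}

\begin{proposition}\label{prop:obs}
Let $\mathcal F$ be admissible with rate $\kappa<\pi^2/\ell^2$, and let $Y>0$. There is $C>0$ such that every solution of (\ref{eq:normal}) on $[0,T]$, with $0<T\le1$, $F\in\mathcal F$, and $|y|,|u|\le Y$, satisfies
\[
\|z(T)\|_\infty\le e^{C/T}.
\]
\end{proposition}

\begin{pf}
By keeping only the end of the time interval, we may assume $T\le1/K_Y$. By Lemmas~\ref{lem:shift} and~\ref{lem:input}, we may then assume $u=0$, after enlarging $\mathcal F$ and $Y$. We extend solutions to $[0,2\ell]$ by reflection.

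We argue by contradiction and rescaling, as in~\cite{PQS}. Suppose that $T_n\log\|z_n(T_n)\|_\infty\to+\infty$ for some solutions $z_n$. Let $t_n$ maximize $t\log^+\|z_n(t)\|_\infty$ on $[0,T_n]$, and let $S_n=\log\|z_n(t_n)\|_\infty$. Then $t_nS_n\to\infty$ and $S_n\to\infty$. The functions
\[
U_n(\tau,x)=S_n^{-1}\log^+|z_n(t_n+\tau/S_n,x)|,\qquad-t_nS_n/2\le\tau\le0,
\]
take values in $[0,2]$. For $\tau<0$, let $U(\tau,x)$ be the upper limit of $U_n(\tau',x')$ as $n\to\infty$ and $(\tau',x')\to(\tau,x)$. This is the half-relaxed limit of Barles and Perthame, see~\cite[Sec.~6]{CIL}. It is upper semicontinuous and symmetric about $x=\ell$. For a smooth $\Phi(\tau,x)$, set
\[
\mathcal R=\Phi_x^2+\kappa\Phi^2-\Phi_\tau,\qquad\mathcal D[\Phi]=\mathcal R_\tau-2\Phi_x\mathcal R_x-4\Phi_{xx}\mathcal R .
\]

\emph{Step 1: no smooth $\Phi$ touches $U$ from above, locally in $(-\infty,0)\times[0,\ell]$, at a point where $\Phi>0$, $\Phi_x>0$, and $\mathcal D[\Phi]>0$.}

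Suppose that this happens at $(\tau_0,x_0)$. If $x_0=\ell$, the inequality $U\le\Phi$ also holds slightly to the right of $\ell$, because $U$ is symmetric and $\Phi_x>0$. Adding $(\tau-\tau_0)^4+(x-x_0)^4$ to $\Phi$ makes the contact strict. Let $\mathcal O$ be a small closed rectangular neighborhood of $(\tau_0,x_0)$ in $\{x\ge0\}$ on which the three inequalities hold. Along a subsequence, $m_n=\max_{\mathcal O}(U_n-\Phi)\to0$, and the maximum points converge to $(\tau_0,x_0)$. Write $S=S_n$ and $z=z_n$, and put
\[
\phi(t,x)=S\{\Phi(S(t-t_n),x)+m_n\},\qquad w=e^{-\phi}z .
\]
On $\mathcal O$ we have $|w|\le1$, with equality at the maximum points. Outside any fixed neighborhood of $(\tau_0,x_0)$ we have $|w|\le e^{-cS}$. Moreover, $|\mathcal Lz|\le CS^2|z|$, and $\phi$ oscillates by $O(1)$ on the cylinders of (P3) with $\rho=1/S$.

Let $V=H(\phi)$. Uniformly on $\mathcal O$, $H(\phi)/S^2\to\kappa\Phi^2$ and $H'(\phi)/S\to2\kappa\Phi$. Thus $R/S^2\to\mathcal R$ and $D/S^3\to\mathcal D[\Phi]$ in (\ref{eq:RD}), and Lemma~\ref{lem:carleman} is applicable with $s=S$.

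Let $\chi(\tau,x)$ be a cutoff supported in the interior of $\mathcal O$ relative to $\{x\ge0\}$, equal to $1$ near $(\tau_0,x_0)$, with $\chi_x=0$ on $x=0$. Take $q=\chi z$ and
\[
G=\mathcal Lq-Vq=\chi\{F(z)-H(\phi)z\}+[\mathcal L,\chi]z .
\]
By the gradient bound in (P3), $e^{-\phi}[\mathcal L,\chi]z$ is exponentially small in $S$. Lemma~\ref{lem:split} then gives $e^{-\phi}|G|\le o(S^{3/2})|\chi w|+C/S$. The term on $x=0$, if present, is exponentially small because $|y|\le Y$ and $\phi\ge cS$. Hence
\[
S^{3/2}\|\chi w\|_{L^2}\le o(S^{3/2})\|\chi w\|_{L^2}+C/S,
\]
with norms in the variables $(t,x)$, and so $\|\chi w\|_{L^2}\le CS^{-5/2}$. At a maximum point, (P3) now gives $1\le CS^{3/2}\|\chi w\|_{L^2}\le C/S$, a contradiction.

\emph{Step 2: $|\tau|U$ is bounded.}

Fix $\tau_-<0$. On $(\tau_-,0)\times[0,\ell]$, let $\Phi=A\vartheta(\tau)\psi(x)$, where $\vartheta=(\tau-\tau_-)^{-1}+|\tau|^{-1}$ and $\psi=\sqrt{1+x}$. Since $(\psi\psi')'=0$, $|\vartheta'|\le\vartheta^2$, and $|\vartheta''|\le2\vartheta^3$, we find
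\[
\mathcal D[\Phi]=A^3\vartheta^3\{-8\psi'^2\psi''+O(1/A)\}.
\]
This is positive for $A\ge A_0$, with $A_0$ independent of $\tau_-$. As $U$ is bounded, the supremum of $U/(\vartheta\psi)$ is attained. By Step~1 it is less than $A_0$. Letting $\tau_-\to-\infty$ gives $|\tau|U\le A_0\sqrt{1+\ell}$.

\emph{Step 3: $|\tau|U\le\gamma$ for some $\gamma>0$ with $\kappa\gamma<1$.}

For $\kappa\le0$ this is Step~2, so let $\kappa>0$. For $\varepsilon>0$, now define $\psi$ on $\R_+$ by
\[
\psi(0)=0,\qquad\psi'=\sqrt{P_\varepsilon(\psi)},\qquad P_\varepsilon(a)=\tfrac12\Big\{a-\kappa a^2+\sqrt{(a-\kappa a^2)^2+4\varepsilon}\Big\}.
\]
The function $P_\varepsilon$ is smooth, positive, and bounded. Hence $\psi$ is smooth and increases to $+\infty$. It reaches $1/\kappa$ at the point
\[
\int_0^{1/\kappa}\frac{\mathrm da}{\sqrt{P_\varepsilon(a)}}\ \xrightarrow[\varepsilon\to0]{}\ \int_0^{1/\kappa}\frac{\mathrm da}{\sqrt{a-\kappa a^2}}=\frac\pi{\sqrt\kappa}>\ell .
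\]
We fix $\varepsilon$ so that $\gamma=\psi(\ell)<1/\kappa$. By construction, $\varrho=\psi'^2+\kappa\psi^2-\psi$ satisfies $\psi'^2\varrho=\varepsilon$. For $\Phi_\sigma=\psi(x+\sigma)/|\tau|$ we have $\mathcal R=\varrho/\tau^2$, and therefore
\begin{equation}\label{eq:barrier}
|\tau|^3\mathcal D[\Phi_\sigma]=2\varrho-2\psi'\varrho'-4\psi''\varrho=2\varrho-\frac{2(\psi'^2\varrho)'}{\psi'}=\frac{2\varepsilon}{\psi'^2}>0 .
\end{equation}

By Step~2 there is a least $\sigma\ge0$ such that $U\le\Phi_\sigma$ on $(-\infty,0)\times[0,\ell]$. Suppose that $\sigma>0$. Then $\sup U/\Phi_\sigma=1$. Given a small $\varepsilon_1>0$, choose a point $(\tau_1,x_1)$ where $U/\Phi_\sigma>1-\varepsilon_1$. The function $U/\Phi_\sigma-\varepsilon_1\log^2(\tau/\tau_1)$ attains a maximum $m\in(1-\varepsilon_1,1]$, at a point where $|\log(\tau/\tau_1)|\le1$. At that point, $U$ is touched from above by
\[
\Phi=k(\log(\tau/\tau_1))\,\Phi_\sigma,\qquad k(a)=m+\varepsilon_1a^2 .
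\]
The quantity $|\tau|^3\mathcal D[\Phi]$ is a polynomial in $k,k',k''$ and $\psi,\psi',\psi''$. At the contact point it differs from (\ref{eq:barrier}) by $O(\varepsilon_1)$, uniformly in $\tau_1$. For small $\varepsilon_1$ this contradicts Step~1. Thus $\sigma=0$ and $|\tau|U\le\gamma$.

\emph{Step 4: conclusion.}

Choose $\gamma'>\gamma$ and $\kappa'>\max(\kappa,0)$ with $\kappa'\gamma'<1$. Fix $\tau<0$. For large $n$, Step~3 gives $\log\|z_n(t_n+\tau/S_n)\|_\infty\le\gamma'S_n/|\tau|$. Let $\dot v=\kappa'v^2$ with $v(t_n+\tau/S_n)=\gamma'S_n/|\tau|$. For large $n$, (\ref{eq:growth}) shows that $\pm e^{v}$ are a supersolution and a subsolution. Therefore
\[
S_n\le v(t_n)=\frac{\gamma'S_n}{|\tau|(1-\kappa'\gamma')},
\]
which is false if $|\tau|$ was chosen large enough.
\end{pf}

\begin{corollary}\label{cor:obs}
Let $0<T\le1$.

(i) In the setting of Proposition~\ref{prop:obs}, there is $\Gamma(Y,T)$ such that $\|y\|_\infty+\|u\|_{W^{1,\infty}}\le Y$ on $[0,T]$ implies $\|z(T)\|_{H^1}\le\Gamma(Y,T)$.

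(ii) If $F=a(t,x)z$ with $|a|\le L$, then $\|z(T)\|_{H^1}\le C(L,T)(\|y\|_\infty+\|u\|_{W^{1,\infty}})$.
\end{corollary}

\begin{pf}
Proposition~\ref{prop:obs} bounds $z$ on $[T/2,T]$. Applying (P1) to $(t-T/2)z$ gives (i). The family in (ii) is admissible with rate $0$, so (ii) follows from (i) by homogeneity.
\end{pf}

\subsection{Open-loop steering}

The next result holds for every rate $\kappa$. Its proof combines the weights of~\cite{FI} with the splitting of~\cite{LB}. We include it because we need boundary inputs, the class of Definition~\ref{def:adm}, and uniform bounds.

\begin{proposition}\label{prop:steer}
Let $\mathcal F$ be admissible and $M,T>0$. There is $M^*$ with the following property. Let $z^\circ$ solve (\ref{eq:normal}) on $[0,T]$ with a constant input $u^\circ$ and $\|z^\circ\|_W\le M$. Then there is a solution $z^*$, with the same $F$ and a continuous input $u^*$, such that
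\[
z^*(0)=z^\circ(0),\quad u^*(0)=u^\circ,\quad z^*(T)=0,\quad u^*(T)=0,\quad\|z^*\|_W\le M^* .
\]
\end{proposition}

\begin{pf}
\emph{Step 1: a linear problem.} Extend $\beta$ as a $\mathcal C^1$ function to $[0,\ell+1]$, and let $\Omega=(0,T)\times(0,\ell+1)$. Put $\lambda=\sqrt{C_H+1}$, $E=2e^{\lambda(\ell+1)}$, and, for large $S$,
\[
\vartheta=\frac{T^2}{4t(T-t)},\qquad s=S\vartheta,\qquad\sigma=se^{\lambda x},\qquad\phi=\sigma-SE(\vartheta-1).
\]
Then $\phi\le\sigma$ and $\phi\le SE(1-\vartheta/2)$. In particular, $\phi_+$ vanishes for $\vartheta\ge2$ and is $CS$-Lipschitz. On the time interval $I_0=\{E(\vartheta-1)\le1/2\}$ we have $\phi\ge S/2$.

For the weight $-\phi$ and $V=H(\phi)$, the quantities (\ref{eq:RD}) are
\begin{align*}
R&=\lambda^2\sigma^2+H(\phi)+O(s^2/S)\ge0,\\
D&=8\lambda^4\sigma^3+2\lambda^2\sigma^2H'(\phi)+4\lambda^2\sigma H(\phi)+O(s^3/S)\ge s^3,
\end{align*}
by (\ref{eq:growth}). The boundary term in Lemma~\ref{lem:carleman} is nonpositive, since the derivative of the weight at $x=0$ is $-\lambda s$. Let $\mathcal Pq=-q_t-q_{xx}+(\beta q)_x-Vq$. Reversing time, which leaves $\phi$ unchanged, we obtain
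\[
\|s^{3/2}e^\phi q\|_{L^2(\Omega)}\le C\|e^\phi\mathcal Pq\|_{L^2(\Omega)}
\]
for all $q\in W$ that vanish near $x=\ell+1$ and satisfy $q_x=\beta q$ at $x=0$. Cutoffs at $t=0$ and $t=T$ are removed by passing to the limit, because $e^\phi$ vanishes there faster than any power.

Let $\mathcal X$ be the space of functions on $(0,T)\times(0,\ell)$, extended by zero, with norm $\|\vartheta^{-3/2}g\|_{L^2}$. The Riesz theorem, applied to the functional $e^\phi\mathcal Pq\mapsto\iint e^\phi gq$, gives a linear map $\mathcal G:\mathcal X\to L^2(\Omega)$ of norm at most $CS^{-3/2}$. The function $d=e^\phi\mathcal Gg$ satisfies $\iint d\,\mathcal Pq=\iint e^\phi gq$ for all $q$ as above. Extended by zero to all times, it thus solves
\begin{equation}\label{eq:d}
\mathcal Ld=H(\phi)d+e^\phi g,\qquad d_x(t,0)=0 .
\end{equation}
By local regularity, $d\in W$ on $x\le\ell+3/4$, with norm at most $C(S)\|g\|_{\mathcal X}$. In particular $d(0)=d(T)=0$. This regularity, together with $\vartheta\to\infty$ at both ends, shows that $\mathcal G$ followed by restriction to $x\le\ell$ is compact on $\mathcal X$.

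\emph{Step 2: a fixed point.} Let $\chi(t)$ be smooth, equal to $1$ before $I_0$ and to $0$ after $I_0$. The function $z^*=\chi z^\circ+d$ solves $\mathcal Lz^*=F(z^*)$ if $\mathcal Ld=\tilde F(d)+g_0$, where
\[
\tilde F(d)=F(\chi z^\circ+d)-F(\chi z^\circ),\qquad g_0=F(\chi z^\circ)-\chi F(z^\circ)-\chi'z^\circ .
\]
The functions $\tilde F$ form an admissible family with profile $H$. The function $g_0$ is bounded and supported in $I_0$. For $w\in\mathcal X$, let $\bar d$ be the truncation of $e^\phi w$ to $[-e^{\phi_+},e^{\phi_+}]$, and set
\[
g(w)=e^{-\phi}\{\tilde F(\bar d)-H(\phi)\bar d+g_0\}\qquad(x\le\ell).
\]
This map is Lipschitz on $\mathcal X$, and Lemma~\ref{lem:split} gives $|g(w)|\le o(S^{3/2})|w|+C/S$. For large $S$, the bound $\|w\|_{\mathcal X}\le S^{-2}$ therefore implies $\|\mathcal Gg(w)\|_{L^2(\Omega)}\le S^{-2}$. By Schauder's theorem there is $w=\mathcal Gg(w)$ with $\|w\|_{L^2(\Omega)}\le S^{-2}$, and then $\|g(w)\|_{L^2}\le1$.

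Let $d=e^\phi w$. Applying (P3) to (\ref{eq:d}) with $\rho=1/S$ gives, for $x\le\ell+1/2$ and large $S$,
\[
|d|\le CS^{3/2}e^{\phi_+}\big(\|w\|_{L^2}+S^{-2}\|g(w)\|_{L^2}\big)\le CS^{-1/2}e^{\phi_+}\le e^{\phi_+}.
\]
So the truncation is inactive, and $z^*$ is a solution with input $u^*=\chi u^\circ+\mathcal Bd$. Since $\mathcal Ld$ is bounded near $x=\ell$, the function $\mathcal Bd$ is continuous on $\R$, and it vanishes outside $(0,T)$. The choice of $S$ depends only on $\mathcal F$, $M$, and $T$, which gives $M^*$.
\end{pf}

\subsection{Control design}\label{subsec:design}

Assume $\kappa<\pi^2/\ell^2$. We first choose an alarm threshold $\eta\in(0,1]$. Suppose that (\ref{eq:linear}) runs on $[0,2]$ with $|y|+\|\xi\|\le\eta$. Then $\|u\|_{W^{1,\infty}}\le C\eta$, and Proposition~\ref{prop:obs} bounds $z$ on $[1,2]$ independently of $\eta$. Corollary~\ref{cor:obs}(ii) with $a=F(z)/z$ gives $\mathcal N(2)\le C\eta$. We fix $\eta$ so that
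\begin{equation}\label{eq:eta}
|y|+\|\xi\|\le\eta\ \text{ on }[0,2]\quad\Longrightarrow\quad\mathcal N(2)\le r_0 .
\end{equation}
By (\ref{eq:local}), there is $r_1\in(0,r_0]$ such that, under (\ref{eq:linear}), $\mathcal N(t')\le r_1$ implies $|y|+\|\xi\|<\eta$ for all $t\ge t'$.

For each integer $n\ge1$, let $\Gamma_n=\Gamma(2n,1/n)$. A \emph{candidate} of level $n$ at time $t_1$ is a solution with a constant input $|u^\circ|\le n$ and $\|z^\circ(t_1)\|_{H^1}\le\Gamma_n$. By (P2), there are $T_n\in(0,1]$ and $M_n$, independent of $t_1$, such that all candidates exist on $[t_1,t_1+2T_n]$ with $\|z^\circ\|_W\le M_n$. Put $t_2=t_1+T_n$ and $t_3=t_1+2T_n$. Given an integer $J_n$, to be chosen later, the \emph{code} of a candidate with output $y^\circ$ is the list of integers
\begin{equation}\label{eq:code}
\lfloor J_nu^\circ\rfloor,\qquad\lfloor J_n\,y^\circ(t_1+jT_n/J_n)\rfloor,\quad0\le j\le J_n .
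\end{equation}
Only finitely many codes occur. For each of them, we select one candidate $(z^\circ,u^\circ)$ with that code, and a pair $(z^*,u^*)$ associated with it on $[t_2,t_3]$ by Proposition~\ref{prop:steer}. This defines a finite table, which can be taken independent of $t_1$, up to translation, if $f$ is independent of $t$.

The controller has four modes and starts in the first one.
\begin{enumerate}
\item \emph{Nominal mode.} Apply (\ref{eq:linear}) until the first time $t_0$ at which $|y|+\|\xi\|\ge\eta$. Then freeze $\xi$ and hold $u$ at $\bar u=u(t_0)$.
\item \emph{Ranging.} Let $m=\lceil|y(t_0)|+|\bar u|\rceil+1$. Wait until the first time $t_1$ at which $|y(t_1)|=m$ or $t_1=t_0+1$. Set $n=\max(m,\lceil1/(t_1-t_0)\rceil)$.
\item \emph{Sampling.} Keep $u=\bar u$ on $[t_1,t_2]$ and record the code (\ref{eq:code}) of $(\bar u,y)$.
\item \emph{Steering.} Read $u^\circ$ and $u^*$ from the table. On $[t_2,t_3]$, apply
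\[
u(t)=u^*(t)+(\bar u-u^\circ)(t_3-t)/T_n .
\]
At time $t_3$, reset $\xi$ to $0$ and return to the nominal mode.
\end{enumerate}

\subsection{Stability result}

\begin{theorem}\label{thm:main}
Consider (\ref{eq:plant}) with $\theta_1\in(0,\pi/2]$, $\theta_2\in[0,\pi/2]$, a positive $p\in\mathcal C^2([0,1])$, and $\tilde q_0\in\mathcal C^0([0,1])$, and let $\ell=\int_0^1p^{-1/2}$. Given $\delta>0$ and $\tilde q_f\in\mathcal C^0([0,1])$, let $k_f$ and (\ref{eq:linear}) be as in Subsection~\ref{subsec:setting}. Let $f$ satisfy (\ref{eq:sector}) for some $r>0$ and be admissible with rate
\[
\kappa<\pi^2/\ell^2 .
\]
Then there are integers $J_n$ and a nondecreasing function $M$ such that the controller of Subsection~\ref{subsec:design} has the following properties. For all $z_0\in H^1(0,1)$ and $\xi(0)\in\R^N$, with $z_0(1)=K_c\xi(0)$ if $\theta_2=0$, the closed-loop solution is unique and global, the input is continuous, and
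\begin{equation}\label{eq:main}
\|z(t)\|_{H^1}+\|\xi(t)\|\le M(\mathcal N(0))\,e^{-\delta t}\big(\|z_0\|_{H^1}+\|\xi(0)\|\big),\qquad t\ge0 .
\end{equation}
The nominal mode is left at most once. The level $n$, and hence the number of stored samples, is bounded on bounded sets of initial conditions.
\end{theorem}

\begin{pf}
In the nominal and ranging modes, $y$ and $u$ are bounded. Proposition~\ref{prop:obs} and (P2) exclude blow-up in these modes.

Suppose that $t_0<\infty$. We show that one intervention suffices. Since $|y(t_0)|\le m-1$, we have $t_1>t_0$. On $[t_1-1/n,t_1]\subset[t_0,t_1]$ we have $|y|,|u|\le n$, so $\|z(t_1)\|_{H^1}\le\Gamma_n$. The actual trajectory, continued with the input $\bar u$, is thus a candidate. It exists up to $t_2$, and its code appears in the table. Below, $C_n$ denotes constants independent of $J_n$, of $t_1$, and of the trajectory. Equality of the codes and (\ref{eq:holder}) give
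\[
|\bar u-u^\circ|+\|y-y^\circ\|_{L^\infty(t_1,t_2)}\le C_nJ_n^{-1/4}.
\]
The difference $z-z^\circ$ solves a linear equation whose potential is bounded by $C_n$. Corollary~\ref{cor:obs}(ii) yields $\|z(t_2)-z^\circ(t_2)\|_{H^1}\le C_nJ_n^{-1/4}$.

During steering, $e=z-z^*$ solves (\ref{eq:normal}) with the nonlinearity $F(z^*+e)-F(z^*)$, the input $(\bar u-u^\circ)(t_3-t)/T_n$, and a compatible initial condition. Proposition~\ref{prop:steer} gives $\|z^*\|_W\le C_n$. As long as $|e|\le1$, (P1) therefore gives
\begin{equation}\label{eq:error}
\|e\|_W\le C_nJ_n^{-1/4}.
\end{equation}
We choose $J_n$ so large that this bound implies $|e|\le1/2$ and $\|e(t)\|_{H^1}\le r_1/2$. Then the solution exists up to $t_3$, and $u(t_3)=0$. After the reset, the data are compatible and $\mathcal N(t_3)\le r_1/2$. The nominal mode is never left again, and (\ref{eq:local}) holds with $t'=t_3$. The input is continuous at every switching time.

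We now prove (\ref{eq:main}). Let $\mathcal N(0)\le R_0$. By (\ref{eq:eta}) and (\ref{eq:local}), there is $T_*\ge2$, independent of the initial condition, such that either $t_0\le T_*$ or $t_0=\infty$. In the first nominal phase, $\mathcal N$ is bounded in terms of $R_0$. This follows from (P2) on an initial interval whose length depends only on $R_0$, and from Corollary~\ref{cor:obs}(i) afterwards. Hence $m$ is bounded in terms of $R_0$, and the same argument bounds $\mathcal N$ during ranging.

If $t_1<t_0+1$, then $|y(t_1)-y(t_0)|\ge1$. So (P2) and (\ref{eq:holder}) bound $t_1-t_0$ from below, and $n$ is bounded in terms of $R_0$. By the first part of the proof, so is $\mathcal N$ on $[t_1,t_3]$, where $t_3\le T_*+3$. Applying (\ref{eq:local}) from $t'=t_3$, or from $t'=2$ if $t_0=\infty$, we obtain $\mathcal N(t)\le C(R_0)e^{-\delta t}$, with $C(\cdot)$ nondecreasing. Finally, (\ref{eq:local}) holds from $t'=0$ when $\mathcal N(0)\le r_1$. Thus (\ref{eq:main}) holds with $M(R_0)=\max(M_0,C(R_0)/r_1)$.
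\end{pf}

\begin{remark}
If $f(t,x,z)=\tilde q_f(x)z+o(|z|)$ uniformly as $z\to0$, then (\ref{eq:sector}) holds for every $k_f>0$ with a suitable $r$. In this case no sector restriction remains, and every rate $\delta$ is achieved. In the setting of~\cite[Thm.~2]{LP}, where the sector condition is global, the alarm can be disabled and one recovers that result.
\end{remark}

\begin{remark}
Small model errors are tolerated on bounded sets. Compute $\eta,\Gamma_n,T_n,M_n$ for the family $\{f+a(t,x)z:|a|\le1\}$, and compute the table for $f$. Let the true nonlinearity be locally Lipschitz, satisfy (\ref{eq:sector}), and differ from $f$ by at most $\varepsilon|z|$, with $\varepsilon\le1$. The two error equations in the proof then acquire sources bounded by $C_n\varepsilon$. By (P1) and superposition, (\ref{eq:error}) becomes $\|e\|_W\le C_n(J_n^{-1/4}+\varepsilon)$. Only finitely many levels occur for $\mathcal N(0)\le R_0$. Hence (\ref{eq:main}) persists on this set when $\varepsilon$ is small enough, depending on $R_0$.
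\end{remark}

\section{Obstruction above the threshold}\label{sec:above}

\subsection{Problem setting}

We now consider (\ref{eq:plant}) with $\kappa>\pi^2/\ell^2$. By (P2) and Proposition~\ref{prop:steer}, every $z_0\in H^1(0,1)$ can still be steered to zero in an arbitrarily short time. The obstruction will come from the measurement.

An output feedback is here any causal map from $y$ to $u$ that starts at rest, meaning that $u(0)=0$ if $y(0)=0$. We call it \emph{locally bounded} if there are $\eta,\bar U,T_0>0$ such that
\begin{equation}\label{eq:lb}
t\le T_0\ \text{ and }\ \sup_{[0,t]}|y|\le\eta\quad\Longrightarrow\quad|u(t)|\le\bar U .
\end{equation}
This holds for every controller $\dot\xi=G(t,\xi,y)$, $u=K(t,\xi,y)$ with locally bounded $G$ and $K$. It holds for every controller, of any dimension, whose input-output map is continuous at $y=0$ in supremum norm on some time interval. It also holds for the controller of Section~\ref{sec:below}.

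\subsection{Blow-up away from the sensor}

The next proposition is a regional blow-up result in the spirit of~\cite{Lacey,GV}. We need it uniformly over an admissible family and up to the actual blow-up time.

\begin{proposition}\label{prop:hidden}
Let $\mathcal F$ be admissible with rate $\kappa>\pi^2/\ell^2$, and let $T_0>0$. There is a nonnegative $z_0\in\mathcal C_c^\infty(0,\ell)$ such that, for every $F\in\mathcal F$, the solution of (\ref{eq:normal}) with $u=0$ and $z(0)=z_0$ has maximal time $T<T_0$ and satisfies $0\le y\le2$ on $[0,T)$.
\end{proposition}

\begin{pf}
Fix $\kappa_1\in(\pi^2/\ell^2,\kappa)$. For a small $x_*>0$, choose $\gamma\in\mathcal C^2([0,\ell-x_*])$ that vanishes on $[0,x_*]$, equals $(x-x_*)^3$ just to the right of $x_*$, and satisfies $0<\gamma'\le\sqrt{\kappa_1}$ on $(x_*,\ell-x_*]$ and $\gamma(\ell-x_*)=\pi$. Let $g=\sin^2(\gamma/2)$, extended by $1$ for $x\ge\ell-x_*$. Then $g\in W^{2,\infty}$ and $g'=\gamma'\sqrt{g(1-g)}\ge0$, so that
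\begin{equation}\label{eq:g}
g'^2\le\kappa_1g(1-g),\qquad|g''|\le C\sqrt g,\qquad g'\ge c\sqrt{1-g}\ \text{ where }g\ge1/2 .
\end{equation}
Fix $\chi_0\in\mathcal C_c^\infty(\ell-x_*,\ell)$ with values in $[0,1]$ and equal to $1$ on some interval. Let $z_0=e^{v_0}\chi_0$ with $v_0$ large. By comparison, $z\ge0$. For large $v$, put $\mathcal T(v)=\int_v^\infty\mathrm ds/H(s)$.

\emph{Step 1: a blow-up criterion.} We use Kaplan's method~\cite{Kaplan}. Let $v\ge v_0$, and let $I\subset[0,\ell]$ be an interval of length $v^{-3/4}$. Let $\varphi$ be the multiple of $\exp(\frac12\int_0^x\beta)\sin(\pi(x-\min I)/|I|)$ with $\int_I\varphi=1$. Then $\varphi''-(\beta\varphi)'\ge-Cv^{3/2}\varphi$ and $\varphi\ge cv^{3/2}\operatorname{dist}(x,\partial I)$. For large $a$ and all $z\ge0$,
\[
F(z)\ge(H(a)-a^{3/2})z-e^a .
\]
For $z\le e^a$ this follows from Lemma~\ref{lem:split}. For $z\ge e^a$ it follows from (\ref{eq:growth}), because $H(s)-s^{3/2}$ is eventually increasing.

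We test the equation against $\varphi$. The boundary terms are nonnegative since $z\ge0$. Taking $a(t)=\log\int_Iz\varphi$ above, we get $\dot a\ge H(a)-Ca^{3/2}>0$ whenever $a\ge v/2$. Consequently,
\begin{equation}\label{eq:kaplan}
\int_Iz(t_1)\varphi\ge\frac{e^v}v\quad\Longrightarrow\quad T-t_1\le\int_{v-\log v}^\infty\frac{\mathrm ds}{H(s)-Cs^{3/2}}\le\mathcal T(v)+C_1v^{-3/2}.
\end{equation}

\emph{Step 2: the blow-up rate.} For $t<T$, let $e^{v(t)}$ be the maximum of $z$ on $[0,t]\times[0,\ell]$. We claim that
\begin{equation}\label{eq:rate}
T-t\le\mathcal T(v(t))+C_1v(t)^{-3/2}.
\end{equation}
Write $v=v(t)$, and let the maximum be attained at $(t',x')$. On $[0,t]$ we have $|\mathcal Lz|\le Cv^2z$. If $t'<v^{-2}$, comparison gives $v\le v_0+C$. Then (\ref{eq:kaplan}) applies with $t_1=0$ and $I\subset\{\chi_0=1\}$.

If $t'\ge v^{-2}$, then (P3) with $\rho=1/v$ gives $e^{2v}\le Cv^3e^v\iint_Q|z|$. So there is $t_1\le t'$ with $\int_{I'}z(t_1)\ge c_0e^v/v$, where $I'=[x'-1/v,x'+1/v]\cap[0,\ell]$. Choose $I\supset I'$. Since $z\le e^v$, at least half of this integral comes from points at distance at least $c_0/(4v)$ from $\partial I$. At these points $\varphi\ge cv^{1/2}$. Thus $\int_Iz(t_1)\varphi\ge ce^vv^{-1/2}\ge e^v/v$, and (\ref{eq:rate}) follows. In particular, $T\le C/v_0<T_0$.

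Define $\Theta(t)\ge v_0$ by $T-t=\mathcal T(\Theta)+2C_1\Theta^{-3/2}$. Then
\begin{equation}\label{eq:Theta}
\dot\Theta\ge H(\Theta)-C\Theta^{3/2},\qquad v(t)\le\Theta-c\sqrt\Theta .
\end{equation}
The first bound follows by differentiation. For the second, (\ref{eq:rate}) shows that $s\mapsto\mathcal T(s)+C_1s^{-3/2}$ drops by at least $C_1\Theta^{-3/2}$ between $v(t)$ and $\Theta$, while its derivative is $O(s^{-2})$.

\emph{Step 3: a moving barrier.} For a constant $\Lambda$ to be chosen, let
\[
b(t)=\int_0^t\Theta^{7/8},\qquad\phi=\Lambda t+\Theta(t)\,g(x+b(t)),\qquad\bar z=e^\phi .
\]
By (\ref{eq:Theta}), $b\le Cv_0^{-1/8}$. Once $\Lambda$ is fixed, we take $v_0$ so large that $b\le x_*$ and $\Lambda T\le\log2$. Then $\bar z\ge z$ at $t=0$ and for $x\ge\ell-x_*$. At $x=0$ we have $\bar z_x=0$ and $\bar z\le2$.

As $\Theta\to\infty$, the function $a\mapsto\Theta^{-2}\{aH(\Theta)-H(a\Theta)\}-\kappa a(1-a)$ tends to $0$ in $\mathcal C^1([0,1])$. It vanishes at $0$ and $1$. Therefore, for some $c>0$,
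\[
gH(\Theta)-H(g\Theta)\ge(\kappa_1+c)\Theta^2g(1-g).
\]
Also, (\ref{eq:growth}) gives $F(\bar z)/\bar z\le H(g\Theta)+C+C(g\Theta)^{3/2}$. Using (\ref{eq:g}) and (\ref{eq:Theta}), we obtain
\begin{align*}
\frac{\mathcal L\bar z-F(\bar z)}{\bar z}&=\phi_t-\phi_{xx}-\phi_x^2-\beta\phi_x-\frac{F(\bar z)}{\bar z}\\
&\ge\Lambda-C+c\Theta^2g(1-g)+\Theta^{15/8}g'-C\Theta^{3/2}g-C\Theta\sqrt g,
\end{align*}
with constants independent of $\Lambda$ and $v_0$. Where $g\le1/2$, the right side is at least $\Lambda-C+\frac c4\Theta^2g-C\Theta\sqrt g$. This is nonnegative for a suitable fixed $\Lambda$. Where $g\ge1/2$ and $z>\bar z$, (\ref{eq:Theta}) gives $1-g\ge c\Theta^{-1/2}$. Then $\Theta^{15/8}g'\ge c\Theta^{13/8}$, which dominates the negative terms for large $v_0$.

Hence $\mathcal L\bar z\ge F(\bar z)$ almost everywhere on $\{z>\bar z\}$. Testing the difference with $(z-\bar z)_+$ and applying Gr\"onwall's lemma on compact subintervals of $[0,T)$ gives $z\le\bar z$. Thus $y\le2$.
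\end{pf}

\subsection{Impossibility result}

\begin{theorem}\label{thm:neg}
Let $\theta_1,\theta_2,p,\tilde q_0,\ell$ be as in Theorem~\ref{thm:main}, and let $f$ be admissible with rate $\kappa>\pi^2/\ell^2$. For all $\eta,\bar U,T_0>0$, there is a nonnegative $z_0\in\mathcal C_c^2(0,1)$ with the following property. Every solution of (\ref{eq:plant}) on an interval $[0,t_1]$ with $|u|\le\bar U$ satisfies $t_1<T_0$ and $|y|<\eta$ on $[0,t_1]$. Consequently, for every locally bounded output feedback there is an initial condition from which no global closed-loop solution exists.
\end{theorem}

\begin{pf}
We work in the normal form (\ref{eq:normal}). Decreasing $T_0$, we may assume $K_{\bar U}T_0\le\min(1,\eta/4)$. Consider the family
\[
\frac4\eta\{F(t,x,\zeta+\eta d/4)-F(t,x,\zeta)\},\qquad|\zeta(t,x)|\le K_{\bar U}(1+\ell^2),
\]
of functions of $(t,x,d)$. By Lemma~\ref{lem:shift} it is admissible with rate $\kappa$. Let $d_0$ be the initial condition given by Proposition~\ref{prop:hidden} for this family, and set $z_0=\eta d_0/4$.

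Given a solution as in the statement, let $\underline z$ be given by Lemma~\ref{lem:input} on $[0,\min(t_1,T_0)]$. Then $d=4(z-\underline z)/\eta$ has zero input and initial condition $d_0$. Its nonlinearity belongs to the family above, with $\zeta=\underline z$ extended by zero. Proposition~\ref{prop:hidden} gives $t_1<T_0$ and $|y|\le\eta/2+K_{\bar U}T_0<\eta$.

Now let a feedback satisfy (\ref{eq:lb}), and suppose that a closed-loop solution from $z_0$ exists on $[0,T_0]$. Let $t_1$ be the first time in $[0,T_0]$ at which $|y|=\eta$, or $t_1=T_0$ if there is none. Then $|u|\le\bar U$ on $[0,t_1]$, which contradicts the first part.
\end{pf}

\section{Illustration}\label{sec:example}

Take the data of the example in~\cite{LP}: $p=1$, $\tilde q_0=-2$, $\tilde q_f=3$, $\theta_1=\pi/5$, and $\theta_2=0$. For boundary control, that paper reports $k_f=1.93$ with $N=2$. Let
\[
f(z)=3z+\kappa z\log^2(1+|z|),\qquad\kappa\ne0 .
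\]
This function lies in no global sector of finite size. It satisfies (\ref{eq:sector}) with $k_f=1.93$ and $r=\exp(\sqrt{1.93/|\kappa|})-1$. By Theorem~\ref{thm:main}, the same second-order controller, with the supervisor, stabilizes the plant globally for every $\kappa<\pi^2$. By Theorem~\ref{thm:neg}, no locally bounded output feedback does so for $\kappa>\pi^2$. If the exponent $2$ is replaced by $\alpha\in(0,2)$, Theorem~\ref{thm:main} applies for every value of the coefficient.

\section{Conclusion}\label{sec:conclusion}

For a known admissible semilinearity, the global sector condition of~\cite[Thm.~2]{LP} can be replaced by a local one together with the growth bound $\kappa<\pi^2/\ell^2$. The price is a supervisor that acts at most once. The constant $\pi^2/\ell^2$ is optimal among locally bounded output feedbacks, although the plant remains null controllable beyond it.

The constants in Proposition~\ref{prop:obs} come from a contradiction argument, so Theorem~\ref{thm:main} is an existence result rather than a numerical procedure. Explicit constants, the case $\kappa=\pi^2/\ell^2$, and the existence of a smooth stabilizing controller of fixed dimension are left open.

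\end{document}
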